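# A Short Proof That Depth Enables Long-Term Memory in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term memory of a recurrent network can be measured by its *Start-End separation rank*, the least number of terms needed to write its output as a sum of products of a function of the first half of the input and a function of the second half. Levine, Sharir, Ziv and Shashua showed that for almost every Recurrent Arithmetic Circuit, a second layer increases this rank combinatorially. Their proof uses a min-cut theorem for Tensor Networks in the shallow case, and a combinatorial analysis of two determinants in the deep case. We give a short, self-contained proof of both parts of their theorem. For one layer, we exhibit a network that reads its input as the digits of an integer, which reduces the lower bound to Vandermonde's determinant. For two layers, we exhibit a network in which the first half of the input selects a point and the second half selects a polynomial to evaluate there. The bound then follows from two inductions of a few lines each.

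## 1 Introduction

Recurrent Neural Networks process a sequence one element at a time, and must carry in their hidden state whatever they will later need from its beginning. Stacking recurrent layers is a common way to strengthen this ability. A theoretical account of the effect was given by Levine, Sharir, Ziv and Shashua [12], and in Ziv's thesis [16], for Recurrent Arithmetic Circuits (RACs). They showed that the Start-End separation rank of a shallow RAC is at most its width, whereas that of almost every depth-2 RAC is at least a multiset coefficient that grows with the length of the sequence.

The proof in [12, 16] is the only one known to us. Its shallow part appeals to the Tensor Network min-cut analysis of [13]. Its deep part expands the output of a particular network as a sum over the ways of emptying a bucket of colored balls. It then isolates the leading terms of two determinants, one by a rearrangement inequality for vectors and the other by solving a combinatorial optimization problem. The entanglement bound of [11] relies on the same argument, and the recent depth hierarchy of [14] concerns other measures of expressiveness.

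The multiset coefficient in the theorem is also the dimension of a space of polynomials. This suggests a question: *can the bound be obtained by showing directly that the network generates this whole space?* We show that it can, by adding one input at a time. The expansion, the rearrangement inequality, the optimization problem and the comparison of leading terms all become unnecessary. We also replace the min-cut analysis by an explicit shallow network. Its weights are shared across time, as an RAC requires. This point needs care, since Tensor Networks do not always attain their min-cut bound [4, 7].

Several ingredients come from earlier work. Grid tensors, and the passage from one weight assignment to almost all of them, are standard in this area [2, 3, 15]. The outline of our deep assignment, in which the hidden weights are identity matrices and the second layer multiplies together the channel sums of the first, is that of [12, 16]. We change its input weights and its analysis. Our two lemmas follow the pattern of reachability and observability in the theory of weighted automata [1, 5]. The second is a classical fact of multivariate interpolation (see [6], and [10] for geometric meshes), which we prove using Jackson's $q$-difference operator [8]. The shallow case is related to the spanning theorem of [9] for words in generic matrices, although the transition matrices of an RAC are more constrained. None of these results is assumed below.

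In Section 2 we define the model and the measure, and state the theorem. Section 3 concludes, and Appendix A contains the complete proof.

## 2 Theoretical Analysis

### 2.1 Recurrent Arithmetic Circuits

Let $\mathcal X$ be an input space and let $\mathbf f=(f_1,\dots,f_M):\mathcal X\to\mathbb R^M$ be a fixed encoding. Given inputs $\mathbf x^1,\dots,\mathbf x^T\in\mathcal X$, an RAC with $L$ layers and $R$ channels per layer computes

$$
\begin{aligned}
\mathbf h^{t,0}&=\mathbf f(\mathbf x^t),\\
\mathbf h^{t,l}&=\big(W^{\mathrm H,l}\,\mathbf h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}\,\mathbf h^{t,l-1}\big)\qquad(1\le t\le T,\ 1\le l\le L),\\
y&=\big(W^{\mathrm O}\,\mathbf h^{T,L}\big)_c .
\end{aligned}
\tag{1}
$$

Here $\odot$ is the entrywise product and $c$ is a fixed one of $C$ classes. The matrix $W^{\mathrm I,1}$ is $R\times M$, the matrix $W^{\mathrm O}$ is $C\times R$, and the other matrices are $R\times R$. We write $\theta$ for the vector of all weights and initial states $\mathbf h^{0,l}\in\mathbb R^R$. Throughout, $T=2n$ with $n\ge1$, and $\mathbf 1$ denotes an all-ones vector.

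### 2.2 The Start-End Separation Rank

For a function $y:\mathcal X^T\to\mathbb R$, the *Start-End separation rank* $\mathrm{sep}_{(S,E)}(y)$ is the least $k$ for which there are real functions $g^s_\nu,g^e_\nu$ satisfying

$$
y(\mathbf x^1,\dots,\mathbf x^T)=\sum_{\nu=1}^{k}g^s_\nu(\mathbf x^1,\dots,\mathbf x^n)\,g^e_\nu(\mathbf x^{n+1},\dots,\mathbf x^T).
\tag{2}
$$

We call the first $n$ inputs the *Start* and the last $n$ the *End*.

### 2.3 Lower Bounds via Grid Tensors

Suppose that $f_1,\dots,f_M$ are linearly independent. Then no nonzero vector is orthogonal to every $\mathbf f(\mathbf x)$, so we can fix *templates* $\mathbf x^{(0)},\dots,\mathbf x^{(M-1)}$ whose encodings form a basis of $\mathbb R^M$. By choosing $W^{\mathrm I,1}$, we may therefore prescribe the vectors

$$
\mathbf z_d=W^{\mathrm I,1}\mathbf f(\mathbf x^{(d)})\qquad(0\le d<M)
$$

arbitrarily. We refer to $\mathbf x^{(d)}$ as the *letter* $d$, and to a sequence of letters as a *word*.

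Let $Y(\theta)$ be the matrix whose rows and columns are indexed by words $s,e$ of length $n$, and whose $(s,e)$ entry is the output on the concatenated word $se$. This is the Start-End matricization of the grid tensor of $y$. By Equation (1), its entries are real polynomials in $\theta$, so it is also defined for complex $\theta$.

**Claim 1.** *If $\operatorname{rank}Y(\theta_0)\ge K$ for some real or complex $\theta_0$, then $\mathrm{sep}_{(S,E)}(y)\ge K$ for almost every real $\theta$.*

*Proof.* Some $K\times K$ minor of $Y$ is nonzero at $\theta_0$, and is thus a nonzero real polynomial in $\theta$. The real zeros of such a polynomial have measure zero. (By induction on the number of variables, almost every choice of all but the last variable leaves finitely many roots, and Fubini's theorem applies.) Hence $\operatorname{rank}Y(\theta)\ge K$ almost everywhere. Evaluating Equation (2) on words writes $Y(\theta)$ as a sum of $k$ matrices of rank at most one, so $k\ge K$. ∎

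### 2.4 Separating Shallow from Deep Recurrent Networks

We can now state the main theorem of [12, 16].

**Theorem 1.** *Let $y$ be computed by an RAC with $L$ layers and $R$ channels per layer after $T=2n$ time-steps, and let $f_1,\dots,f_M$ be linearly independent. For every $\theta$ outside a set of Lebesgue measure zero:*

1. *If $L=1$, then $\mathrm{sep}_{(S,E)}(y)=\min\{R,M^{n}\}$.*
2. *If $L=2$, then $\mathrm{sep}_{(S,E)}(y)\ge\dbinom{\min\{M,R\}+n-1}{n}$.*

Thus, for $M,R\ge2$, the rank of a deep network grows without bound as the sequence lengthens, while that of a shallow network never exceeds $R$.

The original statement also assumes that the $f_d$ are square-integrable, which we do not need. Under that assumption, the proof remains valid if the factors in Equation (2) must be square-integrable too. Indeed, the lower bounds hold for arbitrary factors, and the factors in the upper bound are linear combinations of products of the $f_d$ in separate variables.

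*Proof sketch (see Appendix A for the complete proof).* By Claim 1, each lower bound needs only one assignment of the parameters.

1. The upper bound comes from cutting the computation at time $n$. For the lower bound, we label the channels by roots of unity $\lambda$, and arrange that channel $\lambda$ holds $\lambda^a$ after reading the base-$M$ digits of $a$. A block of $Y$ is then a product of two Vandermonde matrices.
2. We let each letter double one channel of the first layer, or do nothing. Up to a positive factor in each row, the entries of $Y$ are the values of a polynomial chosen by the End at a point chosen by the Start. These polynomials span all polynomials of degree at most $n$ in $\min\{M,R\}-1$ variables, and no nonzero member of that space vanishes at all of the points. The rank is therefore at least the dimension of the space.

## 3 Conclusion

We proved the separation between shallow and depth-2 RACs using elementary facts about polynomials. The proof also accounts for the form of the deep bound. At each time-step of the End, the second layer is multiplied by one more linear function of the state left by the Start. After $T/2$ steps these products span every polynomial of the corresponding degree, and the multiset coefficient counts the monomials. The stronger bound conjectured in [12, 16] for depths $L>2$ is not addressed here.

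## Appendix A: Proof of Theorem 1

We treat shallow networks in Appendix A.1 and deep networks in Appendix A.2. The two lemmas used in the deep case are proved in Appendix A.3.

### A.1 The Separation Rank of Shallow RACs

**Upper bound.** Put $A(\mathbf x)=\operatorname{diag}\big(W^{\mathrm I,1}\mathbf f(\mathbf x)\big)W^{\mathrm H,1}$, and let $\mathbf w^\top$ be row $c$ of $W^{\mathrm O}$. Then

$$
y=\big[\mathbf w^\top A(\mathbf x^T)\cdots A(\mathbf x^{n+1})\big]\,\big[A(\mathbf x^n)\cdots A(\mathbf x^1)\,\mathbf h^{0,1}\big].
$$

This inner product has the form of Equation (2) with $R$ terms. Since $A(\mathbf x)$ is linear in $\mathbf f(\mathbf x)$, the second bracket is also a combination, with constant vector coefficients, of the $M^n$ products $f_{d_1}(\mathbf x^1)\cdots f_{d_n}(\mathbf x^n)$. This gives Equation (2) with $M^n$ terms. Hence $\mathrm{sep}_{(S,E)}(y)\le K$ for every $\theta$, where $K=\min\{R,M^n\}$.

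**Lower bound.** Choose a set $\Lambda$ of $K$ complex numbers that is permuted by $\lambda\mapsto\lambda^M$. If $K=1$, take $\Lambda=\{1\}$. Otherwise $M\ge2$, and we take

$$
\Lambda=\{\zeta,\zeta^M,\dots,\zeta^{M^{K-1}}\},\qquad \zeta=\exp\frac{2\pi i}{M^K-1}.
$$

These numbers are distinct because their exponents are distinct integers between $1$ and $M^K-1$. They are permuted cyclically because $\zeta^{M^K}=\zeta$.

Label $K$ channels by the elements of $\Lambda$, and set all parameters of the remaining channels to zero. For $\lambda\in\Lambda$, assign

$$
h^{0,1}_\lambda=w_\lambda=1,\qquad (W^{\mathrm H,1}\mathbf h)_\lambda=h_{\lambda^M},\qquad (\mathbf z_d)_\lambda=\lambda^d .
$$

Reading the letter $d$ takes the state $(\lambda^a)_{\lambda\in\Lambda}$ to $(\lambda^{Ma+d})_{\lambda\in\Lambda}$. Identifying words of length $n$ with the integers $0\le a,b<M^n$ that they represent in base $M$, we obtain

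$$
Y_{a,b}=\sum_{\lambda\in\Lambda}\lambda^{M^na+b}=\sum_{\lambda\in\Lambda}\big(\lambda^{M^n}\big)^a\,\lambda^b .
$$

The block $0\le a,b<K$ is thus a product of two $K\times K$ Vandermonde matrices, with nodes $\lambda^{M^n}$ and $\lambda$ respectively. In both, the nodes are the $K$ distinct elements of $\Lambda$, so the block is invertible. Claim 1 gives part 1 of the theorem. ∎

### A.2 A Lower Bound on the Separation Rank of Deep RACs

Put $m=\min\{M,R\}-1$. Number the channels $0,\dots,R-1$, with standard basis $\mathbf e_0,\dots,\mathbf e_{R-1}$. From now on, words use only the letters $0,\dots,m$. Assign

$$
W^{\mathrm H,1}=W^{\mathrm H,2}=I,\qquad \mathbf h^{0,1}=\mathbf h^{0,2}=\mathbf z_0=\mathbf 1,\qquad \mathbf z_i=\mathbf 1+\mathbf e_i\quad(1\le i\le m).
$$

Let every row of $W^{\mathrm I,2}$ sum the channels $0,\dots,m$, and let every row of $W^{\mathrm O}$ read channel $0$.

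Channel $0$ of the first layer always holds $1$. Write $\mathbf u=(u_1,\dots,u_m)$ for its next $m$ channels. The letter $d$ acts on $\mathbf u$ by a linear map $D_d$, where $D_0$ is the identity and $D_i$ doubles $u_i$. After each letter, the second layer is multiplied by the new value of

$$
\ell(\mathbf u)=1+u_1+\dots+u_m .
$$

For a word $w=d_1\cdots d_k$, define

$$
D_w=D_{d_k}\cdots D_{d_1},\qquad Q_w(\mathbf u)=\prod_{t=1}^k\ell\big(D_{d_1\cdots d_t}\mathbf u\big),
$$

with $D_w=I$ and $Q_w=1$ for the empty word. The output on $w$ is $Q_w(\mathbf 1)$. Splitting this product at time $n$ gives

$$
Y_{s,e}=Q_s(\mathbf 1)\cdot Q_e(D_s\mathbf 1),\qquad\text{where } Q_s(\mathbf 1)>0.
\tag{3}
$$

Let $\mathcal P_k$ be the space of real polynomials in $u_1,\dots,u_m$ of total degree at most $k$. For $m=0$ it consists of the constants. By Equation (3), column $e$ of our submatrix of $Y$ is the image of $Q_e$ under the linear map

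$$
\mathcal P_n\ni p\ \longmapsto\ \big(Q_s(\mathbf 1)\,p(D_s\mathbf 1)\big)_{s}.
$$

The $Q_e$ span $\mathcal P_n$ by Lemma 1 below, and the map is injective by Lemma 2. The submatrix therefore has rank $\dim\mathcal P_n=\binom{m+n}{n}$. Claim 1 gives part 2 of the theorem. ∎

### A.3 Technical Lemmas

The first lemma shows that the End supplies enough polynomials.

**Lemma 1.** *For every $k\ge0$, the polynomials $Q_w$ with $w$ of length $k$ span $\mathcal P_k$.*

*Proof.* They lie in $\mathcal P_k$, and the case $k=0$ is clear. Let $k\ge1$. For a letter $d$ and a word $w$ of length $k-1$,

$$
Q_{dw}(\mathbf u)=\ell(D_d\mathbf u)\,Q_w(D_d\mathbf u).
$$

By induction the $Q_w$ span $\mathcal P_{k-1}$, and the invertible substitution $\mathbf u\mapsto D_d\mathbf u$ maps this space onto itself. So the span in question contains $\ell(D_d\mathbf u)\,\mathcal P_{k-1}$ for every $d$. The linear combinations of $\ell(D_0\mathbf u)=\ell(\mathbf u)$ and $\ell(D_i\mathbf u)=\ell(\mathbf u)+u_i$ include every $u_i$, and hence also $1$. The span thus contains $\mathcal P_{k-1}$ and every $u_i\mathcal P_{k-1}$, and so every monomial of degree at most $k$. ∎

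The second lemma shows that the Start supplies enough points.

**Lemma 2.** *For every $k\ge0$, if $p\in\mathcal P_k$ vanishes at $D_w\mathbf 1$ for all words $w$ of length $k$, then $p=0$.*

*Proof.* The case $k=0$ is clear. Let $k\ge1$ and $1\le i\le m$. Passing from $p(\mathbf u)$ to $p(D_i\mathbf u)-p(\mathbf u)$ multiplies each monomial $u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ by $2^{\alpha_i}-1$, which is zero exactly when $\alpha_i=0$. Hence

$$
p(D_i\mathbf u)-p(\mathbf u)=u_i\,q(\mathbf u)\qquad\text{with } q\in\mathcal P_{k-1},
$$

and $q=0$ only if $p$ does not involve $u_i$.

Take $\mathbf u=D_w\mathbf 1$ with $w$ of length $k-1$. Both terms on the left vanish, by the hypothesis for the words $wi$ and $w0$. Since $u_i>0$, we get $q(D_w\mathbf 1)=0$. By induction $q=0$. This holds for every $i$, so $p$ is constant, and $p(\mathbf 1)=0$ by the hypothesis for the word $0\cdots0$. ∎

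## References

[1] J. W. Carlyle and A. Paz, *Realizations by stochastic finite automata*, J. Comput. System Sci., 5 (1971).

[2] N. Cohen, O. Sharir, and A. Shashua, *On the expressive power of deep learning: A tensor analysis*, COLT, 2016.

[3] N. Cohen and A. Shashua, *Convolutional rectifier networks as generalized tensor decompositions*, ICML, 2016.

[4] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton, *Quantum max-flow/min-cut*, J. Math. Phys., 57 (2016), 062206.

[5] M. Fliess, *Matrices de Hankel*, J. Math. Pures Appl., 53 (1974).

[6] M. Gasca and T. Sauer, *Polynomial interpolation in several variables*, Adv. Comput. Math., 12 (2000).

[7] F. Gesmundo, J. M. Landsberg, and M. Walter, *Matrix product states and the quantum max-flow/min-cut conjectures*, arXiv:1801.09106 (2018).

[8] F. H. Jackson, *On q-functions and a certain difference operator*, Trans. Roy. Soc. Edinburgh, 46 (1908).

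[9] I. Klep and Š. Špenko, *Sweeping words and the length of a generic vector subspace of $M_n(F)$*, arXiv:1506.03460 (2015).

[10] S. L. Lee and G. M. Phillips, *Polynomial interpolation at points of a geometric mesh on a triangle*, Proc. Roy. Soc. Edinburgh Sect. A, 108 (1988).

[11] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, *Quantum entanglement in deep learning architectures*, arXiv:1803.09780 (2018).

[12] Y. Levine, O. Sharir, A. Ziv, and A. Shashua, *On the long-term memory of deep recurrent networks*, arXiv:1710.09431 (2017).

[13] Y. Levine, D. Yakira, N. Cohen, and A. Shashua, *Deep learning and quantum entanglement: Fundamental connections with implications to network design*, ICLR, 2018.

[14] M. Lizaire, M. Rizvi-Martel, É. Dupuis, and G. Rabusseau, *On the role of depth in the expressivity of RNNs*, AISTATS, 2026, arXiv:2604.02201.

[15] O. Sharir, R. Tamari, N. Cohen, and A. Shashua, *Tractable generative convolutional arithmetic circuits*, preprint (2016).

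[16] A. Ziv, *Depth enables long-term memory for recurrent neural networks*, M.Sc. thesis, The Hebrew University of Jerusalem, arXiv:2003.10163 (2020).
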